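\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\gl}{\lambda}
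\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{On the Stream Rates of Gaussian MIMO Channels Under Interference Constraints: What Can Be Lost When Transmit Power Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capacity-achieving signaling splits a Gaussian MIMO channel into parallel streams. Under interference constraints, raising the transmit power can weaken some of them. The extent of this effect is determined for fixed channels and interference limits, with the streams ordered by strength. If the channels to the primary users have joint rank at most $q$, then the ratios of old to new values of $1+\mathrm{SNR}$, summed over all weakened streams, stay below $q$. Every list of losses obeying this inequality occurs in some channel. Thus at most $q-1$ streams lose rate, each by less than $\log q$, and no stream ever loses when there is just one single-antenna primary user. These statements hold at any SNR and for any array size. When the main channel has rank above $q$, they follow from a majorization inequality for the rate increments, for which a converse is also proved. Finally, all sequences of values that the number of streams can follow as the power grows are characterized.
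\end{abstract}

\section{Introduction}

A multi-antenna (MIMO) link is usually operated as a set of parallel streams, each with its own code and rate. Under a total power constraint (TPC), the optimal streams come from water-filling (WF) over the channel eigenmodes \cite{Telatar}. They respond to extra power in the simplest way: the water level rises, every active stream gains, and no stream is switched off. A rate that a stream supports at one power is therefore supported at every higher power.

In shared spectrum, the transmitter (Tx) must also meet interference power constraints (IPCs) at the primary users. This problem was formulated in \cite{Zhang-08}, with an explicit solution for single-antenna secondary and primary receivers. In general, the optimum is WF over a channel whitened by a matrix of dual variables \cite{Zhang-10}. The closest works to ours are those of Loyka \cite{Loyka-TC}\cite{Loyka-20}. They allow singular channels, give explicit full-rank and rank-1 solutions, bound the rank of an optimal covariance, and study the passage from the power-limited to the interference-limited regime. It is observed in \cite{Loyka-TC} that the full-rank WF solution ceases to be valid when the power is too high, and \cite{Loyka-20} shows that the joint null space of the primary channels decides whether the capacity grows without bound. These results describe the total rate, or the signaling at one given power. We know of no general bound in this literature that relates the individual streams at two different powers.

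In this paper, we ask how many streams can lose when the Tx power grows, and by how much. The answer is governed by the joint rank $q$ of the primary channels, which is at most the total number of primary antennas. Let $s_i$ and $s_i'$ be the SNRs of the $i$-th strongest stream at a lower and a higher power, the channels and interference limits being fixed. We prove that
\begin{equation}
\label{eq.law}
\sum_{i:\ s_i'<s_i}\frac{1+s_i}{1+s_i'}<q,
\end{equation}
and that, over all channels with a given $q$, this is the only restriction on the losing streams. In particular: (i) at most $q-1$ streams lose, however many are in use; (ii) each of them loses less than $\log q$ in rate; (iii) for $q=1$, every stream SNR is monotone in the power, as in the standard WF. We also show that (iv) already for $q=2$, the optimum can alternate between one and two streams any prescribed number of times, given enough secondary antennas.

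With the rank of the main channel in place of $q$, \eqref{eq.law} follows from a standard first-order optimality condition, known from proportional fairness \cite{Kelly} and $D$-optimal design \cite{Kiefer}. That bound deteriorates as the arrays grow, while \eqref{eq.law} does not. The difficulty in proving \eqref{eq.law} is that even a rank-1 IPC can rotate all signaling directions, and dropping the inactive modes destroys the low rank of the perturbation. Nor is the result a matter of counting dimensions: (iii) fails if the mean square error is optimized instead of the rate. Our main tool is a trace inequality that accounts for the inactive modes (Lemma~\ref{lem.key}). We combine it with the Gelfand--Naimark theorem \cite{Bhatia} and, for one of the converses, use a theorem of Klyachko \cite{Klyachko}.

\textit{Notations}: we follow \cite{Loyka-20}. The conjugate transpose, pseudo-inverse, determinant and rank of $\bA$ are $\bA^+$, $\bA^\dag$, $|\bA|$ and $r(\bA)$. Eigenvalues are ordered as $\gl_1(\bA)\ge\gl_2(\bA)\ge\dots$, and matrix inequalities are in the semi-definite order. Scalar functions, such as $(x)_+=\max\{x,0\}$, act on a Hermitian matrix through its eigenvalues. The size of a set $J$ is $|J|$. Logarithms are natural.

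\section{Channel Model}

The model is that of \cite{Loyka-20}. A Tx with $m$ antennas communicates over the channel
\begin{equation}
\by_1=\bH_1\bx+\boldsymbol{\xi}_1
\end{equation}
with white complex Gaussian noise of unit variance, and reaches primary user $k=1,\dots,K$ through $\bH_{2k}$. All channels are known. With $\bW_1=\bH_1^+\bH_1\ne0$ and $\bW_{2k}=\bH_{2k}^+\bH_{2k}$, the capacity $C$ is the maximum of $C(\bR)=\log|\bI+\bW_1\bR|$ subject to
\begin{equation}
\label{eq.constr}
\bR\ge0,\quad \tr\bR\le P_T,\quad \tr(\bW_{2k}\bR)\le P_{Ik}\ \ \forall k.
\end{equation}
We take $P_T>0$ and $P_{Ik}>0$.\footnote{A user with $P_{Ik}=0$ is handled by first restricting the input to the null space of $\bW_{2k}$. This preserves \eqref{eq.q}; $\bW_1$ then refers to the restricted channel.} Optimal dual variables of the TPC and IPCs are denoted by $\mu_1$ and $\mu_{2k}$. Throughout, $n=r(\bW_1)$ and $q\ge1$ is an integer with
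\begin{equation}
\label{eq.q}
r\Big(\sum_k\bW_{2k}\Big)\le q.
\end{equation}
When $K=1$, we write $\bW_2$, $P_I$ and $\mu_2$.

Fix an $n\times m$ matrix $\bH$ with $\bH^+\bH=\bW_1$. An optimal covariance $\bR$ need not be unique, but $\bQ=\bH\bR\bH^+$ is, because $\log|\bI+\bQ|$ is strictly concave. We define the \emph{stream SNRs} and the \emph{number of streams} by
\begin{equation}
s_i=\gl_i(\bQ),\quad i=1,\dots,n,\qquad \nu=r(\bQ),
\end{equation}
so that $C=\sum_i\log(1+s_i)$. Streams $1,\dots,\nu$ are called active.

These quantities have their usual operational meaning. Let $\bV$ hold the active eigenvectors of $\bQ$, and take the precoder $\bF=\bR\bH^+\bV\diag(s_1,\dots,s_\nu)^{-1/2}$. It is feasible, since $\bF\bF^+=\bR\bH^+\bQ^\dag\bH\bR\le\bR$. It creates $\nu$ parallel channels with SNRs $s_i$, since $\bF^+\bW_1\bF=\diag(s_1,\dots,s_\nu)$. Hence $\nu$ is also the smallest rank of an optimal covariance.

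We compare two powers $P_T<P_T'$, with all channels and all $P_{Ik}$ fixed. Primes mark the quantities at $P_T'$. The \emph{rate increments} are
\begin{equation}
d_i=\log(1+s_i')-\log(1+s_i),
\end{equation}
and stream $i$ \emph{loses} if $d_i<0$. Note that streams are labeled by their strength at each power, as their directions change with $P_T$.

\section{Stream Rates Under the TPC and IPCs}

We begin with the case $n>q$, in which the capacity grows without bound \cite{Loyka-20}. The rate increments will be compared with the following reference sequences. A non-decreasing sequence $\delta_1\le\delta_2\le\dots$ is \emph{admissible with level} $\ell>0$ if $\delta_i=\ell$ for all $i>q$ and
\begin{equation}
\label{eq.cosh}
\sum_{i=1}^q\cosh(\delta_i-\ell/2)\le q\cosh(\ell/2).
\end{equation}

\begin{thm}
\label{thm.major}
Let \eqref{eq.q} hold, $n>q$ and $P_T<P_T'$. Then $\mu_1>\mu_1'>0$, and there is an admissible sequence with level $\ell=\log(\mu_1/\mu_1')$ such that
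\begin{equation}
\label{eq.major}
\sum_{i\in J}d_i\ge\sum_{i=1}^{|J|}\delta_i
\end{equation}
for every $J\subseteq\{1,\dots,\nu\}$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Here $\ell$ is the logarithmic rise of the water level $1/\mu_1$. Under the standard WF, every active stream gains exactly $\ell$. Theorem~\ref{thm.major} says that, up to averaging among the streams, the IPCs can reduce only $q$ of these gains, and only as far as \eqref{eq.cosh} permits.

\subsection{General properties}

The next result is free of dual variables and holds for every $n$.

\begin{thm}
\label{thm.law}
Let \eqref{eq.q} hold and $P_T<P_T'$. For every $J\subseteq\{1,\dots,\nu\}$ with $|J|\le q$,
\begin{equation}
\label{eq.ratio}
\sum_{i\in J}\frac{1+s_i}{1+s_i'}\le q,
\end{equation}
with strict inequality if $|J|<q$. In particular, \eqref{eq.law} holds.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

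Several consequences are immediate.

$\bullet$ Each term of \eqref{eq.law} exceeds 1, so at most $q-1$ streams lose.

$\bullet$ The SNRs interlace:
\begin{equation}
\label{eq.interlace}
s_i'\ge s_{i+q-1},\qquad 1\le i\le n-q+1.
\end{equation}
Otherwise, the $q$ streams $i,\dots,i+q-1$ would all lose.

$\bullet$ A losing stream loses less than $\log q$. For a two-antenna primary user, this means that at most one stream loses, and by less than one bit.

$\bullet$ Let $\Delta=\sum_i(-d_i)_+$ be the total rate lost. If $j\ge1$ streams lose, then \eqref{eq.law} and the arithmetic-geometric mean (AM-GM) inequality give $\Delta<j\log(q/j)\le q/e$.

$\bullet$ By \eqref{eq.ratio} and AM-GM, the sum rate of any $q$ streams that are active at $P_T$ does not decrease. By averaging over subsets, the same holds for any larger set of such streams.

The case $q=1$ covers a single-antenna primary user and a keyhole primary channel.

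\begin{cor}
\label{cor.q1}
If $r(\sum_k\bW_{2k})\le1$, then every stream SNR, and hence the number of streams, is non-decreasing in $P_T$.
\end{cor}

This monotonicity concerns the eigenvalues only. In general $\bR'\ge\bR$ is false, since the optimal beam in the rank-1 solutions of \cite{Zhang-08}\cite{Loyka-20} turns as $P_T$ grows.

When more than $q$ streams are active, the loss is also bounded in terms of the capacity gain.

\begin{prop}
\label{prop.gain}
Let \eqref{eq.q} hold, $P_T<P_T'$ and $\nu>q$. Then
\begin{equation}
\Delta\le\frac14\left(\sqrt{\frac{\nu}{\nu-q}}-1\right)(C'-C).
\end{equation}
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

For $\nu\gg q$, as in a large array protecting a few small terminals, the factor is about $q/(8\nu)$.

\subsection{The role of the objective}

Corollary~\ref{cor.q1} is not a property of the constraint set alone. Suppose that the mean square error $\tr(\bI+\bH\bR\bH^+)^{-1}$ is minimized under \eqref{eq.constr}, with $\bH=\diag(20,2)$, $P_I=123/550$ and
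\begin{equation*}
\bW_2=\bg\bg^+,\qquad \bg=\big(\sqrt{40/11},\ \sqrt{56/275}\big)^T.
\end{equation*}
The Lagrangian is minimized by $\bQ=(\bX^{-1/2}-\bI)_+$, where $\bX=\bH^{-1}(\mu_1\bI+\mu_2\bW_2)\bH^{-1}$. The choice $(\mu_1,\mu_2)=(1,0)$ gives the SNRs $(19,1)$ at $P_T=0.2975$. The choice $\mu_1=\mu_2=(95/169)^2$ gives $(319/19,\,467/209)\approx(16.8,\,2.2)$ at $P_T'\approx0.62$. Both meet the IPC with equality and are therefore optimal. The strongest stream loses although $q=1$.

\section{Attainable Rate Changes}

We now show that Theorems~\ref{thm.major} and~\ref{thm.law} are sharp. A single primary user suffices for this. We say that a configuration \emph{occurs} if it is produced by some channel with $K=1$ and $r(\bW_2)\le q$, some $P_I>0$ and some powers $P_T<P_T'$.

\begin{thm}
\label{thm.conv}
Fix $q\ge1$.

1. Let $n>q$ and let $(\delta_i)$ be admissible. Suppose that $\bd\in\mathbb{R}^n$ satisfies \eqref{eq.major} for all $J\subseteq\{1,\dots,n\}$, with equality for the full set. Then $\bd$ occurs as the vector of rate increments, with $m=n=\nu$.

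2. Let $n=q$. Two non-increasing, non-negative vectors $\bs\ne0$ and $\bs'$ in $\mathbb{R}^q$ occur as the stream SNRs if and only if
\begin{equation}
\label{eq.pair}
\sum_{i=1}^q\frac{1+s_i}{1+s_i'}\le q.
\end{equation}

3. Let $a_1\ge\dots\ge a_j$ and $a_1'\ge\dots\ge a_j'\ge0$, where $j\ge1$ and $a_i>a_i'$ for all $i$. These occur as the old and new SNRs of the losing streams if and only if
\begin{equation}
\label{eq.list}
\sum_{i=1}^j\frac{1+a_i}{1+a_i'}<q.
\end{equation}
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Any vector satisfying \eqref{eq.major} can be lowered to one as in part 1, by capping its entries at a suitable common value. Theorem~\ref{thm.major} is therefore complete in the following sense. For given $\nu>q$, it implies every inequality $f(d_1,\dots,d_\nu)\ge0$ that holds for all channels, where $f$ is non-decreasing in each argument.

By part 3, the bound $\log q$ is best possible for each $q\ge2$, and $q-1$ streams can be switched off together. For a small example with $q=2$, let $\bW_1=\diag(2,3/2)$, $\bW_2=\diag(1/2,3/2)$ and $P_I=3/4$. The SNRs are $(1,1/2)$ at $P_T=5/6$ and $(3,0)$ at $P_T'=3/2$, and \eqref{eq.ratio} holds with equality.

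\section{The Number of Streams}

Under the standard WF, $\nu$ is a non-decreasing function of $P_T$. Under the IPCs, \eqref{eq.interlace} shows that it never falls more than $q-1$ below an earlier value. There is no other restriction, however many powers are compared.

\begin{thm}
\label{thm.rank}
Let $\nu_1,\dots,\nu_N$ be positive integers with $\nu_j\ne\nu_{j+1}$. They are the numbers of streams of some channel satisfying \eqref{eq.q}, at some powers $P_1<\dots<P_N$ and fixed interference limits, if and only if
\begin{equation}
\label{eq.seq}
\nu_j\ge\nu_i-q+1\quad\text{for all } i<j.
\end{equation}
In that case, one can take $K=1$, $\bW_1>0$ and $m=q(N+1)+\nu_N-1$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

For $q=1$, the powers at which beamforming ($\nu=1$) is optimal thus form an interval starting at zero, possibly empty. For $q=2$, the sequence $1,2,1,2,\dots$ is allowed, so this set can have arbitrarily many components. In general, no single SNR threshold then separates beamforming from spatial multiplexing.

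\section{Appendix}

We use the following known facts.

(F1) \emph{Gelfand--Naimark} \cite[Sec.~III.4]{Bhatia}. For $\bA,\bD>0$ and any index set $J$,
\begin{equation*}
\prod_{i\in J}\gl_i(\bA^{1/2}\bD\bA^{1/2})\le\prod_{i\in J}\gl_i(\bA)\prod_{i=1}^{|J|}\gl_i(\bD).
\end{equation*}

(F2) \emph{Majorization} \cite[Ch.~II]{Bhatia}. Let $\bx,\by\in\mathbb{R}^p$, and suppose that, for each $j$, the sum of the $j$ largest entries of $\bx$ is at most that of $\by$. Then $\sum_ie^{x_i}\le\sum_ie^{y_i}$. If also $\sum_ix_i=\sum_iy_i$, then $\bx$ is a convex combination of permutations of $\by$.

(F3) \emph{Klyachko} \cite{Klyachko}, see also \cite{Fulton}. Let $\bA,\bD>0$ range over the matrices with prescribed eigenvalues $e^{\alpha_i}$ and $e^{\beta_i}$. The ordered vectors $(\log\gl_i(\bA^{1/2}\bD\bA^{1/2}))_i$ are exactly the ordered spectra of sums of Hermitian matrices with spectra $(\alpha_i)$ and $(\beta_i)$. In particular, they form a convex polytope.

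\subsection{Proof of Theorem \ref{thm.major}}

Slater's condition holds for \eqref{eq.constr}, so optimal dual variables exist \cite{Boyd}. Put $\bM=\mu_1\bI+\sum_k\mu_{2k}\bW_{2k}$. An optimal $\bR$ maximizes the Lagrangian $C(\bR)-\tr(\bM\bR)$ over $\bR\ge0$ and satisfies complementary slackness. Evaluating this Lagrangian at $\bR'$ gives, for any two powers in either order and any $n$,
\begin{equation}
\label{eq.support}
C'\le C+\mu_1(P_T'-P_T).
\end{equation}
By strict concavity, the inequality is strict unless $\bQ'=\bQ$. Adding \eqref{eq.support} to its counterpart with the two powers exchanged, we obtain
\begin{equation}
\label{eq.price}
(\mu_1-\mu_1')(P_T'-P_T)\ge0,
\end{equation}
again strictly unless $\bQ'=\bQ$.

Now let $n>q$ and $P_T<P_T'$. There is a vector $\bu$ with $\bH\bu\ne0$ and $\bW_{2k}\bu=0$ for all $k$. If $\mu_1$ were zero, the Lagrangian would be unbounded along the multiples of $\bu\bu^+$. Hence $\mu_1>0$, and likewise $\mu_1'>0$. The exchanged form of \eqref{eq.support} then gives $C<C'$, so $\bQ\ne\bQ'$ and
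\begin{equation*}
L=e^\ell=\mu_1/\mu_1'>1.
\end{equation*}

The first lemma is the whitened WF solution of \cite{Zhang-10}--\cite{Loyka-20}, written at the receiver side.

\begin{lemma}
\label{lem.wf}
Let $\bM>0$ and $\bX=(\bH\bM^{-1}\bH^+)^{-1}$. Then $\bH^+\bX\bH\le\bM$. If $\bR$ maximizes $C(\bR)-\tr(\bM\bR)$ over $\bR\ge0$, then $\bQ=\bH\bR\bH^+$ satisfies
\begin{equation}
\label{eq.wf}
\bQ=(\bX^{-1}-\bI)_+,\qquad\tr(\bM\bR)=\tr(\bX\bQ).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $\bM^{-1/2}\bH^+\bX\bH\bM^{-1/2}$ is an orthogonal projection, which gives the first claim. Hence $\tr(\bM\bR)\ge\tr(\bX\bH\bR\bH^+)$ for all $\bR\ge0$. Any $\bQ\ge0$ is produced by $\bR=\bM^{-1}\bH^+\bX\bQ\bX\bH\bM^{-1}$, for which equality holds. A maximizer must therefore attain equality, and its $\bQ$ must maximize $\log|\bI+\bQ|-\tr(\bX\bQ)$ over $\bQ\ge0$. At $\bQ=(\bX^{-1}-\bI)_+$, the gradient of this strictly concave function is $-(\bX-\bI)_+\le0$, whose product with $\bQ$ is zero. So this $\bQ$ is the unique maximizer.
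\end{proof}

Define $\bX$ and $\bX'$ from $\bM$ and $\bM'$, and put $\bB=L\bX'-\bX$. We claim that
\begin{equation}
\label{eq.B}
r(\bB)\le q,\qquad\tr\big(\bB(\bQ'-\bQ)\big)\ge0.
\end{equation}
The identity terms cancel in
\begin{equation*}
L\bM'-\bM=\sum_k(L\mu_{2k}'-\mu_{2k})\bW_{2k},
\end{equation*}
so this matrix has rank at most $q$. Inverting two matrices preserves the rank of their difference. Therefore
\begin{equation*}
\bX^{-1}-(L\bX')^{-1}=\bH\big(\bM^{-1}-(L\bM')^{-1}\big)\bH^+
\end{equation*}
has rank at most $q$, and so does $\bB$.

Next, Lemma~\ref{lem.wf} gives $\tr(\bX\bQ')\le\tr(\bM\bR')$ and $\tr(\bX'\bQ)\le\tr(\bM'\bR)$. Together with \eqref{eq.wf} and complementary slackness, this yields
\begin{align*}
\tr\big(\bB(\bQ'-\bQ)\big)&\ge\tr\big((L\bM'-\bM)(\bR'-\bR)\big)\\
&=\sum_kL\mu_{2k}'\big(P_{Ik}-\tr(\bW_{2k}\bR)\big)\\
&\quad+\sum_k\mu_{2k}\big(P_{Ik}-\tr(\bW_{2k}\bR')\big)\ge0,
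\end{align*}
which proves \eqref{eq.B}.

The next lemma converts \eqref{eq.B} into a condition on at most $q$ numbers. For $t>-1$, let
\begin{equation*}
\psi(t)=t\Big(\frac{L}{1+t}-1\Big).
\end{equation*}

\begin{lemma}
\label{lem.key}
Let $\bX,\bX'>0$, $L\ge1$, $\bB=L\bX'-\bX$, $\bQ=(\bX^{-1}-\bI)_+$ and $\bQ'=((\bX')^{-1}-\bI)_+$. Then
\begin{equation}
\label{eq.T}
\bT=L\bX^{-1/2}(\bI+\bQ')^{-1}\bX^{-1/2}-\bI
\end{equation}
has at most $r(\bB)$ positive eigenvalues, and
\begin{equation}
\label{eq.key}
\tr\big(\bB(\bQ'-\bQ)\big)\le\sum_{i:\ \gl_i(\bT)>0}\psi(\gl_i(\bT)).
\end{equation}
\end{lemma}
\begin{proof}
Note that $\bT>-\bI$. Put $\bE=(\bX-\bI)_+$ and $\bE'=(\bX'-\bI)_+$. Then $(\bI+\bQ')^{-1}=\bX'-\bE'$ and $\bE'\bQ'=0$. Hence
\begin{equation*}
\bX^{1/2}\bT\bX^{1/2}=\bB-L\bE'\le\bB,
\end{equation*}
which gives the first claim. Moreover,
\begin{align*}
\bX^{1/2}(\bI+\bQ')\bX^{1/2}&=L(\bI+\bT)^{-1},\\
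\bX^{1/2}(\bI+\bQ)\bX^{1/2}&=\bI+\bE.
\end{align*}
It follows that
\begin{align}
\tr\big(\bB(\bQ'-\bQ)\big)&=\tr\psi(\bT)-\tr(\bT\bE)-L\tr(\bE'\bQ)\notag\\
&\le\tr\psi(\bT)-\tr(\bT\bE).\label{eq.step}
\end{align}
It remains to show that
\begin{equation}
\label{eq.neg}
-\tr(\bT\bE)\le-\sum_{i:\ \gl_i(\bT)<0}\psi(\gl_i(\bT)).
\end{equation}
On $(-1,0]$, the function $-\psi(t)$ is non-negative and increases with $|t|$, since $L\ge1$. So \eqref{eq.neg} is clear if $\bE=0$.

Otherwise, let the columns of $\bU$ be an orthonormal basis of the range of $\bE$, and put $\bT_0=\bU^+\bT\bU$ and $\bE_0=\bU^+\bE\bU$. This range is invariant under $\bX$, so $\bU^+\bX^{-1}\bU=(\bI+\bE_0)^{-1}$. Since $\bQ'\ge0$, \eqref{eq.T} gives $\bI+\bT\le L\bX^{-1}$, and thus $\bI+\bT_0\le L(\bI+\bE_0)^{-1}$. Taking inverses,
\begin{equation*}
0\le\bE_0\le L(\bI+\bT_0)^{-1}-\bI.
\end{equation*}
Consequently,
\begin{align*}
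-\tr(\bT\bE)&=-\tr(\bT_0\bE_0)\le\tr\big((-\bT_0)_+\bE_0\big)\\
&\le\tr\big((-\bT_0)_+(L(\bI+\bT_0)^{-1}-\bI)\big)\\
&=-\sum_{i:\ \gl_i(\bT_0)<0}\psi(\gl_i(\bT_0)).
\end{align*}
By Cauchy interlacing, the $j$-th smallest eigenvalue of $\bT_0$ is at least the $j$-th smallest eigenvalue of $\bT$. The properties of $-\psi$ noted above now give \eqref{eq.neg}. Combining it with \eqref{eq.step} proves \eqref{eq.key}.
\end{proof}

To finish the proof of the theorem, define
\begin{equation*}
\delta_i=\ell-\log\big(1+(\gl_i(\bT))_+\big),\qquad i\le n,
\end{equation*}
and $\delta_i=\ell$ for $i>n$. This sequence is non-decreasing, and $\delta_i=\ell$ for $i>q$ by \eqref{eq.B} and Lemma~\ref{lem.key}. For any real $\delta$,
\begin{align}
\psi(e^{\ell-\delta}-1)&=(e^{\ell-\delta}-1)(e^\delta-1)\notag\\
&=2e^{\ell/2}\big(\cosh(\ell/2)-\cosh(\delta-\ell/2)\big).\label{eq.id}
\end{align}
Since $\psi(0)=0$, \eqref{eq.B} and \eqref{eq.key} imply \eqref{eq.cosh}. The sequence is thus admissible.

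Finally, $L(\bI+\bQ')^{-1}=\bX^{1/2}(\bI+\bT)\bX^{1/2}$. The $i$-th smallest eigenvalue of the left side is $L/(1+s_i')$. For $i\le\nu$, the $i$-th smallest eigenvalue of $\bX$ is $1/(1+s_i)$, by \eqref{eq.wf}. Applying (F1) to the index set $\{n+1-i:\ i\in J\}$, we obtain
\begin{equation*}
\prod_{i\in J}e^{\ell-d_i}\le\prod_{i=1}^{|J|}\big(1+\gl_i(\bT)\big)\le\prod_{i=1}^{|J|}e^{\ell-\delta_i},
\end{equation*}
which is \eqref{eq.major}.

\subsection{Proof of Theorem \ref{thm.law}}

First let $n\le q$. Since $\bR$ is feasible at $P_T'$, the optimality of $\bR'$ gives $\tr((\bI+\bQ')^{-1}(\bQ-\bQ'))\le0$. The trace of a product of two Hermitian matrices is at least the inner product of their oppositely ordered spectra. Hence
\begin{equation}
\label{eq.pf}
\sum_{i=1}^n\frac{1+s_i}{1+s_i'}\le\tr\big((\bI+\bQ')^{-1}(\bI+\bQ)\big)\le n.
\end{equation}
This implies \eqref{eq.ratio}. If $|J|<q$, then either a positive term is omitted or $n<q$, so the inequality is strict.

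Now let $n>q$. By \eqref{eq.id} and the identity
\begin{equation*}
(e^{\ell-\delta}-1)(e^\delta-1)=(e^\ell-1)(1-e^{-\delta})-e^\delta(1-e^{-\delta})^2,
\end{equation*}
every admissible sequence satisfies
\begin{equation}
\label{eq.expdelta}
\sum_{i=1}^qe^{-\delta_i}\le q.
\end{equation}
Inequality \eqref{eq.major} holds for all subsets of $J$. So (F2) applies to $(-d_i)_{i\in J}$ and $(-\delta_1,\dots,-\delta_{|J|})$, and gives
\begin{equation*}
\sum_{i\in J}e^{-d_i}\le\sum_{i=1}^{|J|}e^{-\delta_i}\le q.
\end{equation*}
The last inequality is strict if $|J|<q$.

In both cases, a losing stream is active at $P_T$. Any $q$ losing streams would violate \eqref{eq.ratio}. So there are fewer than $q$ of them, and the strict form of \eqref{eq.ratio} gives \eqref{eq.law}.

\subsection{Proof of Proposition \ref{prop.gain}}

Theorem~\ref{thm.major} applies because $n\ge\nu>q$. Put $p=\nu-q$, $\kappa=\sqrt{\nu/p}$ and $S=\sum_{i\le q}\delta_i$. The function $\cosh\sqrt u$ is convex and increasing for $u\ge0$. Hence \eqref{eq.cosh} and Jensen's inequality give $\sum_{i\le q}(\delta_i-\ell/2)^2\le q\ell^2/4$, that is,
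\begin{equation*}
\sum_{i\le q}\delta_i^2\le\ell S.
\end{equation*}
In particular, $S\ge0$. Apply \eqref{eq.major} to the losing streams and to $\{1,\dots,\nu\}$, and note that $d_i\ge0$ for $i>\nu$. This gives
\begin{equation*}
\Delta\le\sum_{i\le q}(-\delta_i)_+,\qquad C'-C\ge S+p\ell.
\end{equation*}
By the Cauchy--Schwarz and AM-GM inequalities, and since $(\kappa^2-1)p=q$,
\begin{align*}
4\Delta+2S&\le2\sum_{i\le q}|\delta_i|\le2\sqrt{q\ell S}\\
&\le(\kappa+1)S+(\kappa-1)p\ell.
\end{align*}
Therefore $4\Delta\le(\kappa-1)(S+p\ell)\le(\kappa-1)(C'-C)$.

\subsection{Proof of Theorem \ref{thm.conv}}

In parts 1 and 2, we choose $n\times n$ matrices $\bW_1,\bD>0$ such that
\begin{equation}
\label{eq.RR}
\bR=\bI-\bW_1^{-1}\ge0,\qquad\bR'=\bD-\bW_1^{-1}\ge0.
\end{equation}
The gradient of $C(\bR)$ is $(\bW_1^{-1}+\bR)^{-1}$. It equals $\bI$ at $\bR$ and $\bD^{-1}$ at $\bR'$. The SNRs of these two covariances are given by $1+s_i=\gl_i(\bW_1)$ and $1+s_i'=\gl_i(\bW_1^{1/2}\bD\bW_1^{1/2})$.

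\emph{Part 1.} Choose $c_1>\dots>c_n>|\delta_1|$ with $c_i-c_{i+1}\ge\ell-\delta_1$. Consider the polytope of (F3) for the spectra $(e^{c_i})$ and $(e^{\delta_i})$. For every permutation $\pi$, the vector $(c_i+\delta_{\pi(i)})_i$ is non-increasing, and diagonal matrices show that it lies in this polytope. By (F2), $\bd$ is a convex combination of permutations of $(\delta_1,\dots,\delta_n)$. Hence there are $\bW_1$ and $\bD$ with these spectra such that
\begin{equation*}
\gl_i(\bW_1^{1/2}\bD\bW_1^{1/2})=e^{c_i+d_i},\qquad i=1,\dots,n.
\end{equation*}
Since $c_i>0$ and $c_i+d_i\ge c_n+\delta_1>0$, both matrices in \eqref{eq.RR} are positive definite.

Let $\bW_2=e^\ell\bD^{-1}-\bI$. This matrix is positive semi-definite and has rank at most $q$. By \eqref{eq.cosh}, \eqref{eq.id} and \eqref{eq.expdelta},
\begin{align*}
\tr\big(\bW_2(\bR'-\bR)\big)&=\sum_{i=1}^q(e^{\ell-\delta_i}-1)(e^{\delta_i}-1)\ge0,\\
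\tr(\bR'-\bR)&=\sum_{i=1}^n(e^{\delta_i}-1)\ge\sum_{i=1}^n(1-e^{-\delta_i})>0.
\end{align*}
Set $P_T=\tr\bR$, $P_T'=\tr\bR'$ and $P_I=\tr(\bW_2\bR')$. Then $\bR$ satisfies the Karush--Kuhn--Tucker (KKT) conditions at $P_T$ with $(\mu_1,\mu_2)=(1,0)$, and $\bR'$ satisfies them at $P_T'$ with $\mu_1'=\mu_2'=e^{-\ell}$. (If $\bW_2=0$, take any $P_I>0$ and $\mu_2'=0$.) Both covariances are thus optimal, and the rate increments are $\bd$.

\emph{Part 2.} Necessity is \eqref{eq.pf}. For sufficiency, take
\begin{equation*}
\bW_1=\diag(1+s_i),\qquad\bW_2=\bD^{-1}=\diag\Big(\frac{1+s_i}{1+s_i'}\Big).
\end{equation*}
Then \eqref{eq.RR} holds, $\bR\ne0$, and $\tr(\bW_2(\bR'-\bR))=q-\tr\bW_2\ge0$ by \eqref{eq.pair}. Set $P_T=\tr\bR$ and $P_I=\tr(\bW_2\bR')$, and take any $P_T'>\max\{P_T,\tr\bR'\}$. The KKT conditions hold with dual variables $(1,0)$ at $P_T$ and $(0,1)$ at $P_T'$.

\emph{Part 3.} Necessity is \eqref{eq.law}. Conversely, \eqref{eq.list} implies $j<q$. Place $q-j$ further streams in front of the given ones, each with old SNR $a_1$ and new SNR $b>a_1$. For large $b$, \eqref{eq.pair} holds, and part 2 applies.

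\subsection{Proof of Theorem \ref{thm.rank}}

Necessity follows from \eqref{eq.interlace}. For sufficiency, put
\begin{equation*}
f_j=\min_{i\ge j}\nu_i-1,\qquad\sigma_j=\nu_j-f_j.
\end{equation*}
Then $0\le f_1\le\dots\le f_N=\nu_N-1$, and $1\le\sigma_j\le q$ by \eqref{eq.seq}. We build a channel in which, at the $j$-th power, $f_j$ streams cause no interference and $\sigma_j$ streams do.

Choose numbers $w_0>z_1>\dots>z_N>w_1>\dots>w_N>0$. Let $\bW=\diag(w_0,\dots,w_N)$ and, for a real vector $\bg$, let
\begin{equation*}
\Phi(\bg,z)=\bg^+(\bW-z\bI)^{-1}\bg=\sum_{i=0}^N\frac{g_i^2}{w_i-z}.
\end{equation*}
Take $\bg$ with positive entries and $g_0$ so large that $\phi_j=\Phi(\bg,z_j)>0$ for all $j$. The Cauchy matrix $[1/(w_i-z_j)]_{i,j=1}^N$ is non-singular. So, for small $\epsilon>0$, perturbing the squared entries of $\bg$ gives vectors $\bg^{(1)},\dots,\bg^{(q)}$ with positive entries and
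\begin{equation*}
\Phi(\bg^{(b)},z_j)=
\begin{cases}
\phi_j,&b\le\sigma_j,\\
\phi_j+\epsilon,&b>\sigma_j.
\end{cases}
\end{equation*}
Let $\bW_0$ be a positive diagonal matrix of size $f_N$ with exactly $f_j$ entries above $z_j$, for each $j$. Define the block-diagonal matrices
\begin{align*}
\bW_1&=\diag(\bW,\dots,\bW,\bW_0),\\
\bW_2&=\diag(\bg^{(1)}\bg^{(1)+},\dots,\bg^{(q)}\bg^{(q)+},0).
\end{align*}
Then $\bW_1>0$, $r(\bW_2)=q$, and $m$ is as stated.

For $t\in[\phi_j,\phi_j+\epsilon]$, let $\bM=z_j\bI+t^{-1}\bW_2$ and $\bH=\bW_1^{1/2}$. By Lemma~\ref{lem.wf}, the Lagrangian is maximized by
\begin{equation*}
\bR_j(t)=\bH^{-1}(\bH\bM^{-1}\bH-\bI)_+\bH^{-1}.
\end{equation*}
This matrix is block-diagonal and continuous in $t$. The rank of each block is the number of positive eigenvalues of the corresponding block of $\bW_1-\bM$. For the last block, this number is $f_j$. For $b\le q$, the block $\bW-z_j\bI-t^{-1}\bg^{(b)}\bg^{(b)+}$ has at least $N$ negative eigenvalues, and its determinant is
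\begin{equation*}
|\bW-z_j\bI|\,\big(1-\Phi(\bg^{(b)},z_j)/t\big).
\end{equation*}
It therefore has one positive eigenvalue if $t>\Phi(\bg^{(b)},z_j)$, and none otherwise. It follows that $\tr(\bW_2\bR_j(\phi_j))=0$ and
\begin{equation*}
r(\bR_j(t))=\sigma_j+f_j=\nu_j,\qquad\phi_j<t\le\phi_j+\epsilon.
\end{equation*}

For these $t$, the interference is positive. Indeed, the range of the first block of $\bR_j(t)$ is spanned by a vector $\bu\ne0$ with
\begin{equation*}
\bW\bu=\gl\big(z_j\bI+t^{-1}\bg^{(1)}\bg^{(1)+}\big)\bu
\end{equation*}
for some $\gl>1$. If $\bg^{(1)+}\bu=0$, then $\bu$ is an eigenvector of $\bW$ and has a single non-zero entry. This is impossible, since all entries of $\bg^{(1)}$ are positive.

Set $P_I=\min_j\tr(\bW_2\bR_j(\phi_j+\epsilon))>0$. By continuity, there are $t_j\in(\phi_j,\phi_j+\epsilon]$ with $\tr(\bW_2\bR_j(t_j))=P_I$. Then $\bR_j(t_j)$ is optimal at the power $P_j=\tr\bR_j(t_j)$, with dual variables $(z_j,1/t_j)$, and it has $\nu_j$ streams. Since $z_j>z_{j+1}$, \eqref{eq.price} gives $P_j\le P_{j+1}$. Equality is impossible because $\nu_j\ne\nu_{j+1}$. This completes the proof.

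\end{document}
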